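# Rate First, Compare Later: The Exact Benefit of Combining Ratings and Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

When is it worth asking people for both ratings and comparisons, and how should a budget be divided between them? We answer this question in the SCoRa model of Fageot et al. (2026), where a benefit of mixing was observed in simulations. For every fixed number $T$ of rounds, we determine the optimal cost of selecting the top entities of a large population, including its leading constant. The cost depends on three prices of information: those of a rating, a blind comparison and a well-matched comparison. For $T\ge2$, mixing beats all single-modality strategies exactly when the first price lies strictly between the other two. Every optimal strategy then rates first, compares afterwards, and spends a fraction $1/(2^T-1)$ of its budget on ratings. We also determine the exponent of the largest possible gain, and the sharp constant for top-weighted score estimation.

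## 1 Introduction

A recommender system or a review committee mostly needs to know which entities are at the top. It can ask for ratings, which are cheap but say little about entities far above the rating threshold. It can also ask for comparisons, which cost more but can separate two excellent entities.

Fageot et al. (2026) put both signals in one model, SCoRa, by viewing a rating as a comparison with a fixed threshold. In their simulations, a round of ratings followed by a round of targeted comparisons beats either signal alone. Simulations test particular protocols, so they leave open whether a better single-modality protocol would erase the advantage.

Hence the question: *when does the best mixed strategy beat the best pure one, and by how much?* The answer requires distinguishing three kinds of query, because comparisons become more informative once there are data with which to choose the pairs.

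| Query | The entity is measured against | Entities informed | Available |
|---|---|---|---|
| Rating | the rating threshold | one | in every round |
| Blind comparison | a random entity | two | in every round |
| Matched comparison | an entity of similar score | two | from round two on |

*Table 1: Three ways to buy information about a score.*

**Related works.** Shah et al. (2016) compare the minimax rates of the two signals used separately. Li et al. (2018) give a heuristic that combines them for top-$k$ selection. Apart from SCoRa, the closest work is that of Goldberger and Rudi (2026). They argue that ratings should come early and comparisons late, and give an adaptive policy that they prove consistent and test in simulation. For bandits with both signals, Wang et al. (2025) study regret, and Zeng et al. (2026) bound the cost of identifying the best of a fixed set of arms as the error probability vanishes. Kane et al. (2017) and Xu et al. (2020) show that comparisons save labels in classification tasks that comparisons alone cannot solve. In our tasks either signal suffices.

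Selection in few rounds has been studied at the level of orders of magnitude (Braverman et al., 2016; Agarwal et al., 2017; Cohen-Addad et al., 2020). To our knowledge, no earlier work gives the optimal constant, the exact condition for mixing to win, or the optimal split.

Several of our tools are classical. Exponents built from powers of two are familiar in multistage decisions (Hald and Keiding, 1969; Perchet et al., 2016). Gaussian limits of batched experiments appear in Che and Namkoong (2023), and pivots drawn from a sample in Floyd and Rivest (1975). Our scoring result uses the van Trees inequality (Gill and Levit, 1995) and a pilot-then-allocate design, in the tradition of Yohai (1973).

**Contributions.** First, we find the optimal cost of top-$k$ selection in $T$ rounds, up to a factor $1+o(1)$, with ratings, with comparisons, and with both. The lower bound holds for all strategies and estimators. The result covers binary, multi-point and uniform scales, and the top 1% of Gaussian or Cauchy scores.

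Second, we deduce when mixing wins, the order and proportions in which the signals must be used, and how large the gain can be.

Third, we find the optimal top-weighted squared error. Here mixing helps for a different reason. With equal root laws, it wins exactly when a comparison costs more than two ratings.

**Structure.** Section 2 sets up the model and Section 3 states the main theorem. Section 4 draws its consequences and treats scoring. Section 5 concludes. The longer proofs are in the appendices.

## 2 The Elicitation Model

### 2.1 Scores, Ratings, and Comparisons

A *root law* $f$ is a probability law on $[-1,1]$ other than a point mass. Following Fageot et al. (2024), set
$$\Phi_f(u)=\log\int e^{ur}f(dr),\qquad \mathrm{GBT}_f(u)(dr)=e^{ur-\Phi_f(u)}f(dr).$$
This law has mean $\Phi_f'(u)$. Its variance and its Fisher information both equal $I_f(u)=\Phi_f''(u)$. We use SCoRa without embeddings.

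1. **Scores.** The $n$ entities have i.i.d. scores $\theta_1,\dots,\theta_n$ with a positive continuous density $p$.
2. **Ratings.** Rating $a$ costs $c_r>0$ and returns a draw from $\mathrm{GBT}_g(\theta_a-\theta_0)$.
3. **Comparisons.** Comparing $a$ with $b$ costs $c_c>0$ and returns a draw from $\mathrm{GBT}_f(\theta_a-\theta_b)$. The law $f$ is even, and $I_f\le I_f(0)$.
4. **Independence.** Given the scores, every query receives a fresh independent answer.

The objects $p,f,g,\theta_0,c_r,c_c$ are known and do not depend on $n$. The *$s$-point law* is uniform on $s$ equally spaced points from $-1$ to $1$. The case $s=2$ is the Bradley–Terry model.

**Lemma 2.1.** *For every root law, $\mathrm{GBT}(u)$ is stochastically increasing in $u$. Moreover $0<I\le1$, $I(u)\to0$ as $|u|\to\infty$, and*
$$e^{-2|x|}I(u)\le I(u+x)\le e^{2|x|}I(u).\tag{1}$$
*The uniform law and all $s$-point laws satisfy $I\le I(0)$.*

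*Proof.* The family has monotone likelihood ratios. The derivative $I'$ is a third central moment, so $|I'|\le2I$. This gives (1), and together with $\int I\le2$ it gives $I\to0$. For the listed laws, the product formula for $\sinh$ writes $e^{\Phi(u)}$ as a product of factors $1+u^2/z^2$ with real $z$. The second derivative of $\log(1+u^2/z^2)$ is largest at $0$. ∎

### 2.2 Selection in Rounds

In each round, a *$T$-round strategy* submits a finite list of queries, chosen from earlier answers and private randomness. It finally outputs a set $\hat S$. If $S^*$ is the set of the $k\le n/2$ best entities, its error is
$$\mathrm{Err}=\mathbb E\,|\hat S\,\triangle\,S^*|.$$
Let $C_T^{\rm mix}(m)$ be the infimum of the expected cost over $T$-round strategies with $\mathrm{Err}\le m$. Define $C_T^{\rm rate}(m)$ and $C_T^{\rm comp}(m)$ in the same way, allowing only one modality.

Define the cutoff $L$ by $\mathbb P(\theta_1>L)=k/n$. Let $\nu=np(L)$ be the number of entities per unit of score at the cutoff. As $n\to\infty$, we assume that
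$$\nu=k\,n^{o(1)}\quad\text{and}\quad\log p\text{ is }n^{o(1)}\text{-Lipschitz on }[L-1,L+1].\tag{R}$$
This holds for every positive $C^1$ density if $k/n$ has a positive limit. It holds for all $k$ if the scores are Gaussian or logistic.

### 2.3 Three Prices

**Definition 2.2.** The *yields* of a rating, a blind comparison and a matched comparison are
$$i_r=I_g(L-\theta_0),\qquad i_b=2\,\mathbb E\,I_f(L-\theta_1),\qquad i_m=2I_f(0).$$
Their *prices* are $q_r=c_r/i_r$, $q_b=c_c/i_b$ and $q_m=c_c/i_m$.

Lemma 2.1 gives $i_b<i_m$. By (R), $p\ge p(L)/e$ on an interval of length $n^{-o(1)}$ around $L$. Therefore
$$i_b\ge n^{-o(1)}\,k/n,\qquad 1<q_b/q_m\le n^{o(1)}\,n/k.\tag{2}$$

## 3 The Cost of Selecting the Top Entities

### 3.1 The Optimal Budget

Fix $T\ge1$. Put $M_t=2^{T-t+1}-1$ and $M=M_1=2^T-1$. Define
$$\omega_t=\sqrt{2\pi}\,\Big(1-\frac1{M_t}\Big)^{-M_t/2}\quad(t<T),\qquad K_T=M\Big[\Big(\frac2\pi\Big)^{\frac{M+1}2}\prod_{t=1}^{T-1}\Big(\frac{\omega_t}{2^t}\Big)^{2^t}\Big]^{1/M}.$$
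For instance, $K_1=2/\pi$ and $K_2=9/(4\pi)^{1/3}$.

**Theorem 3.1 (Optimal cost).** *Assume (R), and let $n^{\varepsilon}\le m\le n^{-\varepsilon}k^3/n^2$ for a fixed $\varepsilon>0$. Each of the three optimal costs satisfies*
$$C_T(m)\sim K_T\,\frac{\nu^2}{m}\Big(\frac nm\Big)^{1/M}\,q^{1/M}\,(q')^{1-1/M},\tag{3}$$
*where*
$$(q,q')=\begin{cases}(q_r,q_r)&\text{with ratings only,}\\(q_b,q_m)&\text{with comparisons only,}\\(\min\{q_r,q_b\},\ \min\{q_r,q_m\})&\text{with both.}\end{cases}$$

*Proof.* We optimize the trade-off in Theorem 3.2. See Appendix C. ∎

For a fixed top fraction $k/n$, the theorem covers all error levels from $n^\varepsilon$ to $n^{1-\varepsilon}$.

### 3.2 The Trade-off Between Rounds

Suppose a strategy asks for $N_t^r$ ratings and $N_t^c$ comparisons in round $t$. The *information it buys* is
$$J_1=i_r\mathbb EN_1^r+i_b\mathbb EN_1^c,\qquad J_t=i_r\mathbb EN_t^r+i_m\mathbb EN_t^c\quad(t\ge2).$$
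Call precisions $h_1,\dots,h_T$ *admissible* if, for some fixed $\varepsilon>0$ and all large $n$,
$$h_1\ge n^\varepsilon,\qquad h_{t+1}\ge n^\varepsilon h_t,\qquad h_T\le n^{-\varepsilon}\nu^2.$$

**Theorem 3.2 (Round-by-round trade-off).** *Assume (R), let $h_1,\dots,h_T$ be admissible, and consider the constraints*
$$J_1\le(1+o(1))\,nh_1,\qquad J_{t+1}\le(1+o(1))\,\omega_t\,\nu\,\frac{h_{t+1}}{\sqrt{h_t}}\quad(t<T).\tag{4}$$

*(i) Every $T$-round strategy satisfying (4) has $\mathrm{Err}\ge(1-o(1))\,\nu\sqrt{2/(\pi h_T)}$.*

*(ii) Prescribe one modality for each round. If round one uses comparisons, assume also that $h_1\ge n^{\varepsilon}(n/k)\,i_b$. Then some strategy with these modalities satisfies (4) and has $\mathrm{Err}\le(1+o(1))\,\nu\sqrt{2/(\pi h_T)}$.*

*Proof.* See Appendices A and B. ∎

After round $t$, the optimal strategy gives each undecided entity a standardized distance $z_t$ to the cutoff. With $\varphi$ the standard normal density, it then queries that entity essentially in proportion to the weight $Y_{t+1}$, where
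$$Y_1=1,\qquad Y_{t+1}=\big(\omega_t\sqrt{Y_t}\,\varphi(z_t)\big)^{1-1/M_t}.\tag{5}$$
With two rounds, the pair $\{a,b\}$ is thus compared at a rate proportional to $\exp(-(z_a^2+z_b^2)/3)$. This keeps the product form of the sampling rule of Fageot et al. (2026), with weights centered at the cutoff.

## 4 When Does Mixing Win?

Sections 4.1 and 4.2 use the assumptions of Theorem 3.1.

### 4.1 The Criterion and the Optimal Split

Define the *benefit of diversity* as $G_T=\min\{C_T^{\rm rate},C_T^{\rm comp}\}/C_T^{\rm mix}$.

**Corollary 4.1 (Exact benefit).**
$$G_T\sim\max\Big\{1,\ \min\big\{(q_b/q_r)^{1/M},\ (q_r/q_m)^{1-1/M}\big\}\Big\}.$$
*In particular, $G_1\to1$. For $T\ge2$ and a fixed top fraction, $\lim G_T>1$ if and only if $q_m<q_r<q_b$.*

*Proof.* Divide the expressions in (3). ∎

The criterion reads $i_b/i_r<c_c/c_r<i_m/i_r$. This interval is never empty. So for every model and top fraction covered here, some range of costs makes mixing strictly best.

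**Corollary 4.2 (Universal split).** *Let $T\ge2$, and suppose that $q_b/q_r$ and $q_r/q_m$ stay above a constant greater than $1$. Consider any strategy with $\mathrm{Err}\le m$ and expected cost $(1+o(1))C_T^{\rm mix}(m)$. Up to a vanishing fraction of its expected cost, it buys only ratings in round one and only comparisons afterwards. It spends a fraction $2^{t-1}/(2^T-1)+o(1)$ in round $t$.*

*Proof.* See Appendix C. ∎

With two rounds, **one third of the budget goes to ratings and two thirds to comparisons**. The costs, root laws and score distribution decide whether to mix, but they do not affect these proportions.

If a fixed fraction $p_c$ goes to second-round comparisons and the rest to first-round ratings, Theorem 3.2 shows that the best error is proportional to $(1-p_c)^{-1/4}p_c^{-1/2}$. This is within 25% of its minimum for $0.3\le p_c\le0.9$. Fageot et al. (2026) observed a similarly broad plateau for their metric.

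### 4.2 How Large Can the Gain Be?

**Corollary 4.3 (Largest gain).** *We always have $G_T\le n^{o(1)}(n/k)^{(M-1)/M^2}$. This bound is attained, up to a factor $n^{o(1)}$, by logistic scores $p(\theta)=1/(2\cosh^2\theta)$, Bradley–Terry comparisons and $2^T$-point ratings, whatever $c_r$, $c_c$ and $\theta_0$ are.*

*Proof.* If $xy=\rho$, then $\min\{x^{1/M},y^{1-1/M}\}\le\rho^{(M-1)/M^2}$, with equality at $y=\rho^{1/M}$. Apply this with $\rho=q_b/q_m$ and use (2).

In the example, $e^{2L}\asymp n/k$ and $I_f=\cosh^{-2}$, so $i_b\asymp(1+L)e^{-2L}$. For the $s$-point law, $I_g(u)\asymp e^{-2|u|/(s-1)}$. Hence $q_m\asymp1$, $q_b=n^{o(1)}n/k$ and $q_r\asymp(n/k)^{1/M}$. ∎

Taking $k=\lfloor n^\kappa\rfloor$ with $2/3<\kappa<1$, the gain is a power of $n$ for every fixed $T\ge2$, even when a rating costs more than a comparison. With two rounds and five-star ratings, the same computation gives $G_2\asymp(n/k)^{1/6}$. For standard Gaussian scores it gives $G_2\asymp e^{L/3}$, which also diverges as $k/n\to0$.

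### 4.3 Top-Weighted Scoring

We now ask for estimates $\hat\theta_a$ of all scores, with risk
$$\frac1n\,\mathbb E\sum_a w(\theta_a)(\hat\theta_a-\theta_a)^2.$$
The weight $w\ge0$ is continuous, and $\int w(\theta)e^{8|\theta|}p(\theta)\,d\theta<\infty$. This allows the weight $e^\theta$ of Fageot et al. (2026) under a Gaussian prior, and any compactly supported weight under any prior. Let $R_{n,T}(\beta)$ be the optimal risk with $T$ rounds and expected cost at most $\beta n$. Put $q_r(\theta)=c_r/I_g(\theta-\theta_0)$.

**Theorem 4.4 (Optimal scoring).** *Let $q(\theta)$ be $q_r(\theta)$ with ratings only, $q_m$ with comparisons only, and $\min\{q_r(\theta),q_m\}$ with both. For every $2\le T\le\infty$,*
$$\lim_{\beta\to\infty}\beta\liminf_{n\to\infty}R_{n,T}(\beta)=\lim_{\beta\to\infty}\beta\limsup_{n\to\infty}R_{n,T}(\beta)=\Big(\int\sqrt{wq}\;p\Big)^2.$$

*Proof.* See Appendix D. ∎

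Thus mixing strictly wins if and only if $q_r(\theta)-q_m$ takes both signs on $\{w>0\}$. When $f=g$ and $w>0$, this says that $c_c>2c_r$.

### 4.4 Intuition

**Mixing across rounds.** In selection, only entities near the cutoff matter, so within a round the cheaper source of information wins. Comparisons start out expensive, because a random opponent is usually far below the cutoff. Ratings are useful when they are the cheapest way to find good opponents. This benefit therefore depends on the saturation of comparisons, and it fades as $T$ grows.

**Mixing across entities.** In scoring, many score levels matter at once. Ratings serve the entities near $\theta_0$, and matched comparisons serve those for which ratings saturate. This benefit persists under unlimited adaptivity.

## 5 Conclusion

We determined when ratings and comparisons should be combined, in which order, in which proportions, and with what gain. The results are asymptotic and count costs in expectation. They assume a known model, and the optimal strategies use calibrated averages instead of the MAP estimator. They do not cover embeddings, selection with $k\le n^{2/3}$, or scoring with both Cauchy scores and exponential weights.

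## Impact Statement

These results may reduce the human effort needed to evaluate content. They assume that evaluators share one set of scores, so they do not address how to aggregate disagreement.

## A The Lower Bound

In Appendices A and B, $\varepsilon$ is the admissibility constant. Admissibility and (R) give $\nu\ge n^\varepsilon$ and $k\ge n^{\varepsilon-o(1)}$.

### A.1 A Gaussian Allocation Problem

**Lemma A.1.** *Let $Y_1,\dots,Y_T\ge0$ be random, and let each $z_t$ be standard normal and independent of $Y_t$. With the convention $0/0=0$, suppose that*
$$\mathbb EY_1\le1,\qquad\mathbb E\frac{Y_{t+1}}{\sqrt{Y_t}\,\varphi(z_t)}\le\omega_t\quad(t<T).\tag{6}$$
*Then $\mathbb EY_T^{-1/2}\ge1$. For independent $z_t$ and the weights (5), all these inequalities are equalities.*

*Proof.* We may assume that $\mathbb EY_T^{-1/2}<\infty$. Then $Y_T>0$ almost surely, and (6) forces all $Y_t>0$. Put $e_t=\mathbb EY_t^{-1/(2M_t)}$. Jensen's inequality gives $e_1\ge1$.

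We have $\int\varphi^{1-1/M_t}=\omega_t^{1/M_t}$ and $M_t-1=2M_{t+1}$. Independence and Hölder's inequality give
$$\omega_t^{1/M_t}e_t=\mathbb E\Big[\Big(\frac{Y_{t+1}}{\sqrt{Y_t}\varphi(z_t)}\Big)^{1/M_t}Y_{t+1}^{-1/M_t}\Big]\le\omega_t^{1/M_t}\,e_{t+1}^{1-1/M_t}.$$
By induction $e_T\ge1$. Since $M_T=1$, this is the claim.

For the weights (5), $e_{t+1}=\mathbb E(\omega_t\sqrt{Y_t}\varphi(z_t))^{-1/M_t}=e_t=1$. The second expectation in (6) then equals $\omega_te_t=\omega_t$. ∎

### A.2 Proof of Theorem 3.2(i)

**Isolating one entity.** Choose $a$ uniformly. Let $Z$ consist of $a$, all the other scores, and the strategy's random seed. Let $\lambda$ be the $k$-th largest of the other scores. Almost surely, $a\in S^*$ if and only if $\theta_a>\lambda$. Also, $\mathrm{Err}$ is $n$ times the probability that $a$ is misclassified.

The event $E=\{|\lambda-L|\le n^{-\varepsilon/4}\}$ has probability $1-o(1)$. Indeed, moving the cutoff by $n^{-\varepsilon/4}$ changes the expected number of scores above it by $(1+o(1))\nu n^{-\varepsilon/4}$, while the standard deviation is $O(\sqrt k)$.

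Let $Q_x$ be the law of the experiment when $Z$ is conditioned on $E$ and $\theta_a=\lambda+x$. Write $\mathbb E_0$ for expectation under $Q_0$. Let $\mathcal F_t$ be generated by $Z$ and the first $t$ rounds.

Orient every query involving $a$ from the side of $a$. Under $Q_0$, its answer $O$ has natural parameter $u=\lambda-\theta_0$ or $u=\lambda-\theta_b$. Summing over these queries in rounds $1,\dots,t$, each with its own root law, define
$$S_t=\sum\big(O-\Phi'(u)\big),\qquad W_t=\sum I(u),\qquad\zeta_t=\frac{S_t}{\sqrt{h_t}},\qquad Y_t=\frac{W_t-W_{t-1}}{h_t},$$
with $S_0=W_0=0$. The variable $Y_t$ is $\mathcal F_{t-1}$-measurable.

**Changing measure.** By Taylor's formula and (1), the density of $Q_x$ with respect to $Q_0$ on $\mathcal F_t$ is at least $\exp(xS_t-e^{2|x|}x^2W_t/2)$. Fix $R\ge1$ and $\delta\in(0,1]$, and put
$$\Lambda_t(y)=\exp\Big(y\zeta_t-\frac{1+\delta}2\,y^2\,\frac{W_t}{h_t}\Big).$$
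On $E$, condition (R) gives $np(\lambda+y/\sqrt{h_t})=(1+o(1))\nu$ for $|y|\le R$. Hence, for every $\mathcal F_t$-measurable $U\ge0$ and every interval $D\subseteq[-R,R]$,
$$n\,\mathbb E\big[U;\ E,\ \sqrt{h_t}(\theta_a-\lambda)\in D\big]\ge(1-o(1))\frac{\nu}{\sqrt{h_t}}\,\mathbb E_0\Big[U\int_D\Lambda_t\Big].\tag{7}$$

**Using the budget.** We claim that $nh_t\,\mathbb E[Y_t;E]\le(1+o(1))J_t$. Sum over the $n$ choices of $a$. On $E$, a rating contributes at most $(1+o(1))i_r$, by (1). A comparison contributes at most $I_f(0)$ at each of its two ends. This proves the claim for $t\ge2$.

A first-round comparison of $a$ and $b$ contributes at most $(1+o(1))(I_f(L-\theta_b)+I_f(L-\theta_a))$ in total. First-round queries are independent of the scores, so this has expectation $(1+o(1))i_b$. This proves the claim for $t=1$.

The variable $Y_1$ depends only on $Z$. Therefore (4) and (7) give
$$\mathbb E_0Y_1\le1+o(1),\qquad\mathbb E_0\Big[Y_{t+1}\int_{-R}^R\Lambda_t\Big]\le\omega_t+o(1).\tag{8}$$
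Now apply (7) at $t=T$, first to $U=\mathbf 1\{a\notin\hat S\}$ with $D=(0,R]$, then to $U=\mathbf 1\{a\in\hat S\}$ with $D=[-R,0)$. Adding the two bounds gives
$$\frac{\sqrt{h_T}}\nu\,\mathrm{Err}\ge(1-o(1))\,\mathbb E_0\min\Big\{\int_0^R\Lambda_T,\ \int_{-R}^0\Lambda_T\Big\}.\tag{9}$$

**Passing to the limit.** We work under $Q_0$, along a subsequence realizing the lower limit of the left side of (9). We have $\int_{-1}^1\Lambda_t\ge2e^{-W_t/h_t}$ and $h_{t-1}/h_t\to0$. So (8) shows by induction that every $Y_t$ is tight, and that $W_t/h_t-Y_t\to0$ in probability.

Given $\mathcal F_{t-1}$, the variable $(S_t-S_{t-1})/\sqrt{h_t}$ is a sum of independent centered terms, bounded by $2/\sqrt{h_t}$, with total variance $Y_t$. Its conditional characteristic function at a fixed $v$ is therefore $e^{-v^2Y_t/2}+O(Y_t/\sqrt{h_t})$. By induction, $\zeta_t$ is tight and $S_{t-1}/\sqrt{h_t}\to0$ in probability.

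Along a further subsequence, $(Y_t,\zeta_t)_{t\le T}$ thus converges in law to a vector $(Y_t,\sqrt{Y_t}z_t)_{t\le T}$, where $z_t$ is standard normal and independent of $Y_t$. On $\{Y_t=0\}$, we take $z_t$ to be a fresh normal variable.

Apply Fatou's lemma for convergence in law to (8) and (9). Then let $R\uparrow\infty$ and $\delta\downarrow0$, using monotone convergence. Since
$$\int_{\mathbb R}e^{y\sqrt Yz-y^2Y/2}\,dy=\frac1{\sqrt Y\varphi(z)},$$
the bounds (8) become (6). The bound (9) becomes
$$\liminf\frac{\sqrt{h_T}}\nu\,\mathrm{Err}\ge\mathbb EY_T^{-1/2}\int_{\mathbb R}\int_0^\infty\varphi(|z|+v)\,dv\,dz=\sqrt{\frac2\pi}\;\mathbb EY_T^{-1/2}.$$
Lemma A.1 concludes the proof. ∎

## B The Optimal Strategy

Put $\ell=\log n$, $\eta=\ell^{-4}$ and $\Delta_t=3\ell^3/\sqrt{h_t}$. The constant $c>0$ depends only on $\varepsilon$ and $T$ and may decrease from line to line, so $O(n^{-c})$ absorbs factors $n^{o(1)}$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $n^{-\omega(1)}$. Polynomially many such events can be intersected.

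In this appendix, $\lambda$ is the $k$-th largest of all scores and $x_a=\theta_a-\lambda$. Thus $a\in S^*$ if and only if $x_a\ge0$. A comparison of an entity with itself is simulated for free by a draw from $f$.

### B.1 Two Preparatory Lemmas

**Lemma B.1 (Local uniformity).** *W.o.p., $|\lambda-L|\le n^{-\varepsilon/4}$, and for every $t$ and every interval $D\subseteq[-\Delta_t,\Delta_t]$,*
$$\#\{a:x_a\in D\}=\nu|D|+O\big(n^{-c}\nu/\sqrt{h_t}\big).$$

*Proof.* The first claim follows from Chernoff's bound for the numbers of scores above $L\pm n^{-\varepsilon/4}$. Cover $[L-2n^{-\varepsilon/4},L+2n^{-\varepsilon/4}]$ by cells of length $n^{\varepsilon/4}/\nu$. By (R) and Chernoff's bound, w.o.p. each cell contains $(1+O(n^{-c}))n^{\varepsilon/4}$ scores. Approximate $\lambda+D$ by a union of cells, and use $\nu/\sqrt{h_t}\ge n^{\varepsilon/2}$. ∎

The unknown strength of an opponent adds variance to a blind comparison. The next lemma removes this variance without an extra round.

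**Lemma B.2 (Correcting for the opponent).** *Let $I=i_b/2$, and assume $h_1\ge n^\varepsilon(n/k)i_b$. Nonadaptive comparisons buying $o(nh_1)$ information produce numbers $u_b\in[-1,1]$ such that w.o.p., uniformly over $|\theta-L|\le n^{-\varepsilon/8}$,*
$$\frac1n\sum_bI_f(\theta-\theta_b)=(1+O(n^{-c}))I,\qquad\frac1n\sum_b\big(\Phi_f'(\theta-\theta_b)-u_b\big)^2=O(n^{-c})I.$$

*Proof.* By (2), $nI\ge n^{\varepsilon-o(1)}$. Chernoff's bound gives the first estimate at $\theta=L$, and (1) extends it.

Fix a panel $\mathcal P$ of $P=\lceil n^{1+\varepsilon/2}/k\rceil$ entities. Compare each $a\in\mathcal P$ with each entity $b$ exactly $N_0=\lceil n^{\varepsilon/4}\rceil$ times, and let $\bar r_{ab}$ be the average answer. This buys at most $i_bnPN_0=o(nh_1)$ information. Rank the panel by $\sum_{b\in\mathcal P}\bar r_{ab}$, in decreasing order. Let $a^*$ have rank $j=\lceil Pk/n\rceil$, and set $u_b=\bar r_{a^*b}$.

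Put $\delta=n^{-\varepsilon/8}$. We first show that $|\theta_{a^*}-L|\le2\delta$ w.o.p. By Chernoff's bound, w.o.p.

- $V=\sum_{b\in\mathcal P}I_f(L-\theta_b)\ge n^{\varepsilon/2-o(1)}$;
- fewer than $j$ panel scores exceed $L+\delta$, and more than $j$ exceed $L-\delta$.

For the second point, the means differ from $j$ by $n^{3\varepsilon/8+o(1)}$, and the standard deviations are $O(n^{\varepsilon/4})$.

Condition on the scores. As a function of $\theta_a\in[L-2\delta,L+2\delta]$, the mean of the ranking statistic has slope $(1+o(1))V$, and its variance is at most $2V$. Bernstein's inequality bounds its fluctuation w.o.p. by $\ell\sqrt V=o(\delta V)$. By stochastic monotonicity, every member above $L+2\delta$ then outranks every member below $L+\delta$. Likewise, every member above $L-\delta$ outranks every member below $L-2\delta$. Hence $|\theta_{a^*}-L|\le2\delta$.

Now fix any $a\in\mathcal P$ with $|\theta_a-L|\le2\delta$. The sum $\sum_b(\bar r_{ab}-\Phi_f'(\theta_a-\theta_b))^2$ has independent bounded terms and mean $O(nI/N_0)$. Since $nI/N_0\ge n^c$, it is $O(nI/N_0)$ w.o.p. A union bound makes this valid for $a^*$. Finally, (1) gives
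$$|\Phi_f'(\theta-\theta_b)-\Phi_f'(\theta_{a^*}-\theta_b)|=O(\delta)\,I_f(L-\theta_b).$$
Together with $I_f\le1$, these two bounds give the second estimate. ∎

### B.2 The Strategy

All entities start active. In round $t$, an active entity has weight
$$y_a=\eta+Y_t(z_{1,a},\dots,z_{t-1,a}),$$
where $Y_t$ is the function defined by (5). These weights lie between $\eta$ and a constant. An *observation of $a$*, and a number $I$, are defined as follows.

- In a rating round, it is a rating of $a$, and $I=i_r$.
- In a comparison round $t\ge2$, it is a comparison of $a$ with an active $b$ drawn in proportion to $y_b$, and $I=i_m/2$.
- In a comparison round $t=1$, it is a comparison of $a$ with a uniform $b$, minus $u_b$, and $I=i_b/2$.

Round $t$ has three parts.

1. **Calibration.** For each active $a$, average $N=\lceil\eta h_t/I\rceil$ independent observations, used for $a$ alone. Let $\tau$ be the $j$-th largest average, where $j$ is $k$ minus the number of entities already accepted. If $j$ is out of range, set $\tau=0$.

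2. **Measurement.** Give each active $a$ a $\mathrm{Poisson}(y_ah_t/I)$ number of new observations. In a comparison round, do so by comparing each unordered pair $\{a,b\}$, including $a=b$, an independent $\mathrm{Poisson}\big(h_ty_ay_b/(I\sum_{b'}y_{b'})\big)$ number of times. For $a\ne b$, each answer serves both entities with opposite signs, which is valid because $f$ is even. Summing over the new observations of $a$, set
$$z_{t,a}=(y_ah_t)^{-1/2}\sum(O-\tau).$$

3. **Decision.** If $t<T$, accept $a$ when $z_{t,a}>\ell$, reject it when $z_{t,a}<-\ell$, and otherwise keep it active. If $t=T$, accept it exactly when $z_{t,a}>0$.

The numbers $u_b$ and $\tau$ are used only to process answers. Thus all queries of a round, including those of Lemma B.2, can be submitted together. Given the past, the information bought in parts 1 and 2 is at most
$$h_t\sum_{a\text{ active}}\big(Y_t(z_{1,a},\dots,z_{t-1,a})+O(\eta)\big).\tag{10}$$

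### B.3 Analysis of One Round

Call the scores and the history before round $t$ *good* if

- the conclusion of Lemma B.1 holds, and all decisions so far are correct;
- all entities with $|x_a|\le\Delta_t$ are active;
- for $t\ge2$, all active entities have $|x_a|\le\Delta_{t-1}$.

For a first round of comparisons, we also condition on the answers in Lemma B.2 and require its conclusion.

**Lemma B.3.** *Condition on a good history before round $t$.*

*(a) If $|x_a|\le\Delta_t$, the law of $z_{t,a}$ is within Kolmogorov distance $O(n^{-c})$ of $\mathcal N(\sqrt{y_ah_t}\,x_a,1)$.*

*(b) W.o.p., every entity with $|x_a|>\Delta_t$ is correctly decided by the end of the round. If $t<T$, the next history is good w.o.p.*

*Proof.* Hold the law of the opponent fixed. An observation of an entity of score $\lambda+x$ lies in $[-2,2]$ and is stochastically increasing in $x$. Let $F(x)$ be its mean. For $|x|\le\Delta_t$,
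$$F(x)-F(0)=(1+O(n^{-c}))\,Ix,\qquad\mathrm{Var}(O)=(1+O(n^{-c}))\,I.\tag{11}$$
For ratings, this follows from (1). For comparisons, $F'(x)$ is the average of $I_f(x-x_b)$ over the opponent $b$. The variance is that average plus the variance of the conditional mean given $b$. So (11) follows from $|x_b|\le\Delta_{t-1}$ when $t\ge2$, and from Lemma B.2 when $t=1$.

*Calibration.* Put $\sigma=(NI)^{-1/2}\sim\ell^2/\sqrt{h_t}$. Let $v_a$ be the calibration average of $a$, minus $F(0)$, divided by $I\sigma$. The $v_a$ are independent. For $|x_a|\le\Delta_t$, (11) and the Berry–Esseen theorem put $v_a$ within Kolmogorov distance $O(n^{-c})$ of $\mathcal N(x_a/\sigma,1)$.

Earlier decisions are correct, so exactly $j$ active entities have $x_a\ge0$. For a given $|u|\le1$, we therefore have
$$\#\{a\text{ active}:v_a>u\}-j=\sum_{a\text{ active}}\big(\mathbf 1\{v_a>u\}-\mathbf 1\{x_a\ge0\}\big).$$
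By Bernstein's inequality and monotonicity, the terms with $|x_a|>\ell\sigma$ vanish w.o.p. All entities with $|x_a|\le\ell\sigma$ are active. Let $\xi$ be standard normal. Lemma B.1, Hoeffding's inequality and $\nu\sigma\ge n^c$ show that w.o.p. the sum equals
$$\nu\sigma\Big(\int_{-\ell}^{\ell}\big(\mathbb P(\xi+y>u)-\mathbf 1\{y\ge0\}\big)\,dy+O(n^{-c})\Big)=\nu\sigma\big(-u+O(n^{-c})\big).$$
Taking $u=\pm n^{-c/2}$ brackets the $j$-th largest $v_a$. After decreasing $c$, we obtain w.o.p.
$$|\tau-F(0)|\le n^{-c}I/\sqrt{h_t}.\tag{12}$$

*Measurement.* Condition on a value of $\tau$ satisfying (12), and let $|x_a|\le\Delta_t$. The variable $z_{t,a}$ is compound Poisson, with jumps bounded by $4/\sqrt{\eta h_t}=O(n^{-c})$. By (11) and (12), its mean is $\sqrt{y_ah_t}\,x_a+O(n^{-c})$ and its variance is $1+O(n^{-c})$. The Berry–Esseen bound for compound Poisson sums gives (a). Bernstein's inequality gives, w.o.p.,
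$$|z_{t,a}-\sqrt{y_ah_t}\,x_a|\le\ell/2.$$

It follows that $z_{t,a}$ has the sign of $x_a$ whenever $|z_{t,a}|>\ell$. It also follows that entities with $|x_a|\le\Delta_{t+1}$ remain active, since $\sqrt{h_t}\Delta_{t+1}=O(n^{-c})$.

Finally, $\sqrt{y_ah_t}\,\Delta_t\ge3\ell$. By stochastic comparison with $x=\pm\Delta_t$, w.o.p. every active entity with $|x_a|>\Delta_t$ has $|z_{t,a}|>\ell$, with the correct sign. This proves (b). ∎

### B.4 Proof of Theorem 3.2(ii)

By induction, all histories are good w.o.p. The number of errors and the quantity (10) are always bounded by a polynomial in $n$, so the failure events contribute $o(1)$. Condition on scores satisfying Lemma B.1.

Round one buys $(1+o(1))nh_1$ information. In round $t+1$, only $O(\nu\Delta_t)$ entities are active. The terms $O(\eta)$ in (10) therefore contribute $O(\ell^{-1}\nu h_{t+1}/\sqrt{h_t})$, which is negligible.

Consider an entity with $|x_a|\le\Delta_t$. For $s<t$, we have $\sqrt{h_s}\,x_a=O(n^{-c})$. By Lemma B.3(a), $z_{s,a}$ is then conditionally standard normal, up to Kolmogorov distance $O(n^{-c})$.

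Replace $z_{t,a},z_{t-1,a},\dots,z_{1,a}$, in this order, by their Gaussian approximations. In the two expectations below, each replacement costs $O(n^{-c})$, because the integrands are bounded and have bounded variation in each variable. To see the latter, note that $Y_t$ has the form $C\exp(-\sum_{s<t}\gamma_sz_s^2)$ with $\gamma_s>0$. After integration over $z_t$, each integrand is a product of at most two bounded monotone functions of $Y_t$.

From now on, $Y_t$ denotes (5) evaluated at independent standard normals, and $\xi$ is another independent standard normal.

**Information.** For $t<T$, the expected value of $Y_{t+1}(z_{1,a},\dots,z_{t,a})$ is $\chi(x_a)+O(n^{-c})$, where
$$\chi(x)=\mathbb E\Big(\omega_t\sqrt{Y_t}\,\varphi\big(\xi+x\sqrt{(\eta+Y_t)h_t}\big)\Big)^{1-1/M_t}.$$
This function is bounded and unimodal. Applying Lemma B.1 to its level sets bounds the sum over $a$ by $\nu\int\chi+o(\nu/\sqrt{h_t})$. A change of variable and Lemma A.1 give
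$$\int\chi\le\frac1{\sqrt{h_t}}\,\mathbb E\frac{Y_{t+1}}{\sqrt{Y_t}\varphi(z_t)}=\frac{\omega_t}{\sqrt{h_t}}.$$
With (10), this proves (4).

**Error.** W.o.p., only entities with $|x_a|\le\Delta_T$ are misclassified. Such an entity is misclassified with probability $\mathbb P\big(\xi>|x_a|\sqrt{(\eta+Y_T)h_T}\big)+O(n^{-c})$. Summing in the same way gives
$$\mathrm{Err}\le\nu\sqrt{\frac2{\pi h_T}}\,\Big(\mathbb E(\eta+Y_T)^{-1/2}+o(1)\Big).$$
By Lemma A.1, the expectation is at most $\mathbb EY_T^{-1/2}=1$. ∎

## C Proofs of Theorem 3.1 and Corollary 4.2

Among the allowed modalities, $q$ is the lowest price in round one and $q'$ is the lowest price afterwards. In all three cases, $q'$ is bounded below and $1\le q/q'\le q_b/q_m$. Let $\Gamma$ be the right side of (3).

To positive budgets $B_1,\dots,B_T$, associate precisions by
$$B_1=qnh_1,\qquad B_{t+1}=q'\omega_t\nu h_{t+1}/\sqrt{h_t}.$$
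The following product telescopes:
$$\prod_{t=1}^TB_t^{2^{t-1}}=qn\,(q'\nu)^{M-1}\,h_T^{2^{T-1}}\prod_{t<T}\omega_t^{2^t}.$$
Put $b_t^*=2^{t-1}/M$, so that $\sum_tb_t^*=1$. For $B_t=b_t\Gamma$, the definition of $K_T$ turns this identity into
$$\nu\sqrt{\frac2{\pi h_T}}=m\prod_{t=1}^T\Big(\frac{b_t^*}{b_t}\Big)^{2^{t-1-T}}.\tag{13}$$

**Admissibility.** Fix positive $b_1,\dots,b_T$. The upper bound on $m$ gives $\nu^2/m\ge n^{2+\varepsilon-o(1)}/k$. Using (2),
$$h_1\gtrsim\frac{\nu^2}{mn}\,\frac{q'}q\ge n^{\varepsilon-o(1)}\,\frac nk\,\frac{q'}q\ge n^{\varepsilon-o(1)}.$$
Next, $h_2/h_1\asymp(qn/q'\nu)\sqrt{h_1}\ge n^{\varepsilon/2-o(1)}$, and $h_{t+2}/h_{t+1}\asymp(h_{t+1}/h_t)^{1/2}$. By (13), $h_T\asymp\nu^2/m^2\le n^{-2\varepsilon}\nu^2$. So the precisions are admissible, with a smaller $\varepsilon$.

If $q=q_b$, then $h_1/i_b\asymp\Gamma/n\ge n^{\varepsilon-o(1)}n/k$. This is the extra condition in Theorem 3.2(ii).

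**Upper bound.** Fix $\delta>0$, take $b_t=(1+\delta)b_t^*$, and use the cheapest allowed modality in each round. Theorem 3.2(ii) and (13) give $\mathrm{Err}\le m$ for large $n$, at cost at most $(1+\delta+o(1))\Gamma$. Let $\delta\to0$.

**Lower bound.** Take strategies with $\mathrm{Err}\le m$ and cost at most $(1+o(1))\Gamma$. Their cost is at least $qJ_1+q'\sum_{t\ge2}J_t$. Let $(b_1,\dots,b_T)$ be any limit point of $(qJ_1,q'J_2,\dots,q'J_T)/\Gamma$. Then $\sum_tb_t\le1$.

Apply Theorem 3.2(i) with the budgets $(b_t+\delta)\Gamma$, and let $\delta\to0$ in (13). This gives the first inequality in
$$1\le\prod_t(b_t/b_t^*)^{b_t^*}\le\sum_tb_t\le1.$$
The second is the weighted arithmetic–geometric mean inequality. Equality forces $b_t=b_t^*$ for every $t$. In particular, the cost is at least $(1-o(1))\Gamma$. This proves Theorem 3.1.

**The split.** In Corollary 4.2, $(q,q')=(q_r,q_m)$. The cost exceeds $qJ_1+q'\sum_{t\ge2}J_t$ by exactly
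$$\Big(1-\frac{q_r}{q_b}\Big)c_c\,\mathbb EN_1^c+\Big(1-\frac{q_m}{q_r}\Big)c_r\sum_{t\ge2}\mathbb EN_t^r.$$
We have just shown that this excess is $o(\Gamma)$. Both coefficients are bounded away from zero, so first-round comparisons and later ratings cost $o(\Gamma)$. The fraction spent in round $t$ then tends to $b_t^*$. ∎

## D Proof of Theorem 4.4

Put $H=\int\sqrt{wq}\,p$. This is finite, because $q(\theta)=O(e^{2|\theta|})$ by (1). We may assume $H>0$.

### D.1 Lower Bound

Choose $a$ uniformly, and reveal the other scores and the strategy's seed. Charge $a$ the amount $c_r$ for each of its ratings and $c_c/2$ for each of its comparisons. Let $\kappa(\theta)$ be its expected charge given $\theta_a=\theta$. Then $\int\kappa p\le\beta$.

Let $\mathcal S$ be the derivative of the log-likelihood with respect to $\theta_a$. It is a sum of martingale increments. The conditional variance of each increment is at most its charge divided by $q(\theta)$. Hence $\mathbb E_\theta\mathcal S=0$ and $\mathbb E_\theta\mathcal S^2\le\kappa(\theta)/q(\theta)$.

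Take a $C^1$ function $0\le\psi\le p\sqrt{wq}$ with compact support in $\{w>0\}$. Integration by parts gives
$$\int\psi=\int\mathbb E_\theta\big[(\hat\theta_a-\theta)(\psi'+\psi\mathcal S)\big]\,d\theta.$$
By the Cauchy–Schwarz inequality,
$$\Big(\int\psi\Big)^2\le\text{risk}\cdot\int\frac{\psi'^2+\psi^2\,\mathbb E_\theta\mathcal S^2}{wp}\le\text{risk}\cdot(C_\psi+\beta),$$
where $C_\psi$ depends on neither $n$ nor $\beta$.

These steps are valid when the number of queries and the estimate are bounded, and they use the loss only on the support of $\psi$. In general, clip the estimate to an interval containing that support, stop after $N$ queries, and let $N\to\infty$ by bounded convergence.

Letting $\beta\to\infty$ and then $\int\psi\uparrow H$ proves the lower bound.

### D.2 Upper Bound

A *basic observation* of an entity is a rating if ratings are allowed, and otherwise a comparison with a uniformly chosen entity. As $n\to\infty$, its mean tends to a known, continuous, strictly increasing function $F_0$ of the score. Divide $[-R,R]$ into cells of length $\delta$, and add the two outer half-lines as cells.

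**The strategy.** In round one, take $N$ basic observations of each entity, used for that entity alone. Assign the entity to the cell containing $F_0^{-1}$ of their average. Averages outside the range of $F_0$ go to the outer cells.

In round two, each inner cell $D$ uses the allowed modality that is cheapest at its midpoint $\theta_D$. Let $\kappa_D$ be $c_r$ for ratings and $c_c/2$ for comparisons. Define $d_D$ by
$$\kappa_Dd_D=\big(\sqrt{w(\theta_D)q(\theta_D)}+1/R\big)/H.$$
With ratings, each member is rated $\mathrm{Poisson}(\beta d_D)$ times. With comparisons, each pair among the $n_D$ members is compared $\mathrm{Poisson}(\beta d_D/n_D)$ times, and each answer serves both entities. Members of the outer cells receive $\mathrm{Poisson}(\beta)$ basic observations, so $d_D=1$ there.

Given the scores, the assignments to cells are independent. So as $n\to\infty$, the empirical score law of each cell converges to a deterministic law. In this limit, the second-round observations of a member of score $\theta$ are i.i.d., with a known mean $F_D(\theta)$ and a variance $s_D^2(\theta)\le1$. Estimate $\theta$ by applying $F_D^{-1}$ to their average and clipping to $[-\log\beta,\log\beta]$. An empty average is taken to be $0$.

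**Its risk.** We take the following limits in order.

*First, $n\to\infty$.* The estimator is a bounded continuous function of the average, and $w(\theta)(1+\theta^2)$ is integrable under $p$. So the risk converges to that of the limit experiment.

*Second, $\beta\to\infty$.* By (1), $F_D'(\theta)\ge c_0e^{-2|\theta|}$ for some $c_0>0$. The error of the average has second moment $O(\beta^{-1})$ and fourth moment $O(\beta^{-2})$. For $|\theta|\le\log\beta$, the event $|\hat\theta-\theta|\le1$ therefore contributes $O(e^{4|\theta|}/\beta)$ to the mean squared error. Its complement contributes $O(e^{8|\theta|}\beta^{-2}\log^2\beta)$. For $|\theta|>\log\beta$, the squared error is at most $4\theta^2=O(e^{2|\theta|}/\beta)$.

Thus $\beta\,\mathbb E_\theta(\hat\theta-\theta)^2=O(e^{8|\theta|})$. By the delta method and the fourth-moment bound, it tends to $v_D(\theta)/d_D$, where $v_D=s_D^2/F_D'^2$. Dominated convergence applies. The cost of round one is $o(\beta n)$.

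*Third, $N\to\infty$.* Almost every score is assigned to its own cell with probability tending to one. The score law of $D$ converges to $p$ conditioned on $D$, and $c_0$ can be kept fixed. The risk multiplied by $\beta$ therefore tends to $\sum_D\int_Dwv_Dp/d_D$.

*Fourth, $\delta\to0$.* On the inner cells, $\kappa_Dv_D(\theta)\to q(\theta)$ uniformly. Their limiting contribution to $\beta$ times the risk is at most $H\int\sqrt{wq}\,p=H^2$. Their limiting cost is at most $(1+1/(RH))\beta n$.

*Fifth, $R\to\infty$.* The outer cells cost $O(\mathbb P(|\theta_1|>R))\,\beta n$. They contribute $O\big(\int_{|\theta|>R}we^{4|\theta|}p\big)$ to $\beta$ times the risk. The constants do not depend on $R$, because these cells use $F_0$. Both terms vanish.

Rescaling $\beta$ by a factor tending to one meets the budget and proves the upper bound. ∎
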